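# Round and compare: a short proof of exact penalization for mixed-binary hyperparameter optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venturini et al. showed that a mixed-binary bilevel problem keeps its global minimizers when the binary variables are relaxed and a sufficiently strong concave quadratic penalty is added. We give a short proof of this theorem under the same assumptions. It consists of one chain of inequalities, written at a penalized minimizer and used twice. The first use shows that the rounded minimizer is feasible, and the second that rounding has not moved it. The proof also gives an explicit threshold for the penalty parameter, which in the worst case is optimal up to a factor of two. We include brief proofs of the companion results on local minimizers.

## 1 Introduction

Binary hyperparameters encode choices such as the group of a feature or the inclusion of a training sample. To handle them with continuous bilevel solvers, Venturini et al. [1] relax them to the unit interval and add the penalty $\varepsilon^{-1}\sum_i\theta_i(1-\theta_i)$ to the objective. Their approach rests on [1, Theorem 1], according to which the global minimizers do not change when $\varepsilon$ is small. The obstacle in proving this is that the relaxed feasible set need not be the whole unit cube, so rounding a feasible point can make it infeasible. Our observation is that, at a minimizer, the inequality that gives exactness also removes this obstacle.

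**Related works.** The penalty is due to Raghavachari [2]. Its exactness for nonlinear objectives was studied by Giannessi and Niccolucci [3], Kalantari and Rosen [4], and Lucidi and Rinaldi [5]. The proof in [1] belongs to this tradition. After two lemmas and a corollary on the penalty, it divides the feasible set into a neighborhood of the binary points and its complement. It then finds a threshold for each region and reaches a contradiction in each.

A second route combines Clarke's exact penalty principle [6, Proposition 2.4.3] with an error bound on the whole relaxed set; see, e.g., [7]. The closest work of this kind is that of Liu et al. [8], who obtain such bounds by rounding, for several specific sets. For assignment constraints, where rounding can be infeasible, they prove a local bound and extend it by a second case. Dolgopolik [9] gives a general theory of local and global exactness. Quintero et al. [10] also round penalized solutions, for linearly constrained mixed-binary problems. Their analysis uses a convergence theorem for sequences of minimizers and, in part, Lipschitz continuous gradients.

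Our ingredients come from this literature. The bound of the rounding error by the penalty is folklore, the $O(\varepsilon)$ bound on the penalty at a minimizer is standard, and comparison with a nearest feasible point is the idea behind Clarke's principle. We claim only their arrangement into a single inequality used twice, which we have not seen elsewhere.

**Contributions and outline.** Section 2 fixes the setting. Section 3 contains the complete proof of [1, Theorem 1]. It requires no auxiliary lemma, division into regions, error bound for the feasible binary set, or sequence of minimizers. The rest of the paper is not needed for that proof. We shorten the proof of [1, Theorem 2] at the end of Section 3 and recover [1, Theorem 3] in Section 4. Section 5 treats the feasible sets of the two applications in [1], and Section 6 concludes.

**Notation.** We write $[p]=\{1,\dots,p\}$. The Euclidean, $\ell_1$, and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$; recall that $\|\cdot\|\le\|\cdot\|_1$. The distances from a point to a set in the Euclidean and maximum norms are $\operatorname{dist}$ and $\operatorname{dist}_\infty$.

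## 2 Problem statement

The problem of interest is

$$
\min_{(\lambda,\theta)\in\Lambda\times\Theta_{\rm bin}} G(\lambda,\theta). \tag{1}
$$

In hyperparameter optimization, $G(\lambda,\theta)=F(\lambda,\theta,w(\lambda,\theta))$, where $F$ is the upper-level objective and $w(\lambda,\theta)$ is the unique lower-level solution. This structure enters only through the following hypotheses, which are those of [1].

**Assumption 1.**

(i) The set $\Lambda\subseteq\mathbb R^m$ is compact and nonempty.

(ii) The set $\Theta\subseteq[0,1]^p$ is compact and convex, and both $\Theta_{\rm bin}:=\Theta\cap\{0,1\}^p$ and $\Theta\setminus\Theta_{\rm bin}$ are nonempty.

(iii) The real-valued function $G$ is continuous on $\Lambda\times\Theta$.

(iv) There is $L>0$ such that $|G(\lambda,\theta)-G(\lambda,\theta')|\le L\|\theta-\theta'\|$ for all $\lambda\in\Lambda$ and $\theta,\theta'\in\Theta$.

## 3 Exactness of the smooth penalty function

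For $\varepsilon>0$, the relaxed and penalized problem is

$$
\min_{(\lambda,\theta)\in\Lambda\times\Theta} G_\varepsilon(\lambda,\theta):=G(\lambda,\theta)+\frac1\varepsilon\varphi(\theta),
\qquad
\varphi(\theta):=\sum_{i=1}^p\theta_i(1-\theta_i). \tag{2}
$$

Since $\Theta$ is closed, each of the finitely many binary vectors outside $\Theta$ has positive distance from it. We can therefore fix $\delta\in\,]0,1]$ such that

$$
\forall\, v\in\{0,1\}^p:\qquad \operatorname{dist}(v,\Theta)<\delta\ \Longrightarrow\ v\in\Theta_{\rm bin}. \tag{3}
$$

The next result is [1, Theorem 1] with an explicit threshold.

**Theorem 1.** *Let Assumption 1 hold and let $0<\bar\varepsilon<\delta/(2L\sqrt p)$. Then, for every $\varepsilon\in\,]0,\bar\varepsilon]$,*

$$
\operatorname*{argmin}_{\Lambda\times\Theta_{\rm bin}}G=\operatorname*{argmin}_{\Lambda\times\Theta}G_\varepsilon. \tag{4}
$$

*Proof.* By continuity and compactness, (2) has global minimizers. Let $(\lambda,\theta)$ be any of them, and let $r\in\{0,1\}^p$ be obtained by rounding each $\theta_i$ to a nearest integer. Then $|\theta_i-r_i|=\min\{\theta_i,1-\theta_i\}\le2\theta_i(1-\theta_i)$. Hence, for every $z\in\Theta_{\rm bin}$,

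$$
\|\theta-r\|\ \le\ 2\varphi(\theta)\ \le\ 2\varepsilon\big(G(\lambda,z)-G(\lambda,\theta)\big)\ \le\ 2\varepsilon L\,\|\theta-z\|. \tag{5}
$$

The three inequalities follow, in order, from summing over $i$, from $G_\varepsilon(\lambda,\theta)\le G_\varepsilon(\lambda,z)=G(\lambda,z)$, and from Assumption 1(iv).

Taking any $z\in\Theta_{\rm bin}$ in (5) gives $\|\theta-r\|\le2\varepsilon L\sqrt p<\delta$, so $r\in\Theta_{\rm bin}$ by (3). We may now take $z=r$ in (5), and since $2\varepsilon L<1$, this gives $\theta=r$.

Thus the minimum in (2) is attained, and only on $\Lambda\times\Theta_{\rm bin}$. Since $G_\varepsilon=G$ on that set, (4) follows. ∎

**Remark 1.**

(i) The proof does not use the convexity of $\Theta$. The compactness of $\Lambda$ and the joint continuity of $G$ serve only to ensure that (2) has a minimizer.

(ii) The constant $2$ in the threshold cannot be reduced in general. Let $\Lambda$ be a singleton, $\Theta=[0,1]$, $\delta=1$, and $G(\lambda,\theta)=-L\min\{\theta,1-\theta\}$. For $\varepsilon=1/(2L)$, the function $G_\varepsilon$ vanishes at $\theta=0$, $1/2$, and $1$, so (4) fails.

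(iii) The dependence on $\delta$ and $p$ is also necessary. Appendix A gives, for every $p$ and every $\delta\in\,]0,1/3]$, an instance in which (4) fails for all $\varepsilon\ge\delta/(L\sqrt p)$.

We turn to local minimizers and [1, Theorem 2]. As in [1], we move along the segment toward a nearby binary point. Expanding the quadratic $\varphi$ replaces the three lemmas used there.

**Theorem 2.** *Let Assumption 1 hold, let $0<c<1/2$, and let $0<\varepsilon<(1-2c)/L$. Then every local minimizer $(\lambda,\theta)$ of (2) with $\operatorname{dist}_\infty(\theta,\Theta_{\rm bin})<c$ satisfies $\theta\in\Theta_{\rm bin}$.*

*Proof.* Choose $z\in\Theta_{\rm bin}$ such that $u:=z-\theta$ satisfies $\|u\|_\infty<c$. Since $z_i\in\{0,1\}$,

$$
(1-2\theta_i)u_i=-(1-2|u_i|)\,|u_i|\le-(1-2c)|u_i|.
$$

Consequently, for $t>0$,

$$
\varphi(\theta+tu)-\varphi(\theta)=t\sum_{i=1}^p(1-2\theta_i)u_i-t^2\|u\|^2\le-t(1-2c)\|u\|.
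$$

By convexity, $\theta+tu\in\Theta$ for $t\in[0,1]$. For small $t>0$, local minimality and Assumption 1(iv) then give

$$
0\le G_\varepsilon(\lambda,\theta+tu)-G_\varepsilon(\lambda,\theta)\le t\Big(L-\frac{1-2c}{\varepsilon}\Big)\|u\|.
$$

The factor in parentheses is negative, so $u=0$ and $\theta=z$. ∎

## 4 The iterative penalty method

The algorithm of [1] solves (2) for geometrically decreasing values of $\varepsilon$ and stops when $\theta$ is binary. If the subproblems are solved globally, Theorem 1 shows that it stops at the latest when $\varepsilon<\delta/(2L\sqrt p)$. Local solutions are covered by [1, Theorem 3], which we deduce from Theorem 2 as is done there.

**Theorem 3.** *Let Assumption 1 hold, let $\varepsilon_k>0$ tend to zero, and let $(\lambda^k,\theta^k)$ be a local minimizer of $G_{\varepsilon_k}$ on $\Lambda\times\Theta$ for each $k$. If $\liminf_{k}\operatorname{dist}_\infty(\theta^k,\Theta_{\rm bin})<1/2$, then $\theta^k\in\Theta_{\rm bin}$ for some $k$. In any case, each $\lambda^k$ locally minimizes $G(\cdot,\theta^k)$ on $\Lambda$.*

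*Proof.* Fix $c$ strictly between the lower limit and $1/2$. Infinitely many $k$ satisfy both $\operatorname{dist}_\infty(\theta^k,\Theta_{\rm bin})<c$ and $\varepsilon_k<(1-2c)/L$, and Theorem 2 applies to each of them. The last claim holds because $\varphi$ does not depend on $\lambda$. ∎

## 5 The two machine-learning applications

For integers $1\le\tau<n$, let $H_{n,\tau}:=\{\theta\in[0,1]^n:\sum_i\theta_i=\tau\}$. In [1], the set $\Theta$ is $H_{n,\tau}$ for data distillation and a product of simplices $H_{n,1}$ for the group lasso. These sets have a rounding that is always feasible, so one use of (5) suffices. Error bounds of the type below, and the resulting exact penalties, are known from [8].

**Corollary 1.** *Let Assumption 1 hold, with $\Theta$ a product of one or more sets $H_{n,\tau}$. Then (4) holds whenever $0<\varepsilon<1/(2L)$.*

*Proof.* Given $\theta\in H_{n,\tau}$, let $I\subseteq[n]$ index $\tau$ largest components, let $r\in H_{n,\tau}$ be the indicator vector of $I$, and set $a:=\min_{i\in I}\theta_i$. The constraint gives $s:=\sum_{i\in I}(1-\theta_i)=\sum_{i\notin I}\theta_i$. Since $\theta_i\ge a$ on $I$ and $1-\theta_i\ge1-a$ outside $I$,

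$$
\varphi(\theta)\ge as+(1-a)s=\tfrac12\|\theta-r\|_1.
$$

Both sides are additive over the factors of $\Theta$. Hence, at a global minimizer of (2), the chain (5) holds with the blockwise rounding $r\in\Theta_{\rm bin}$. Taking $z=r$ gives $\theta=r$, and we conclude as in Theorem 1. ∎

## 6 Conclusion

The equivalence between the mixed-binary problem and its penalized relaxation follows from two substitutions in (5). The argument covers the full setting of [1] and gives a threshold in terms of the Lipschitz constant, the dimension, and the distance from $\Theta$ to the infeasible binary vectors.

## A Details on the sharpness of the threshold

We justify Remark 1(iii). Fix $p\ge1$ and $\delta\in\,]0,1/3]$, let $\Lambda$ be a singleton, and set

$$
b=(1,\dots,1,1-\delta)\in\mathbb R^p,\qquad \Theta=\{tb:t\in[0,1]\},\qquad G(\lambda,\theta)=-L\|\theta\|.
$$

Assumption 1 holds, with $\Theta_{\rm bin}=\{0\}$.

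To check (3), note that the last component of a point of $\Theta$ is at most $1-\delta$, so $(1,\dots,1)$ has distance at least $\delta$ from $\Theta$. Every other nonzero binary vector has two components that differ by $1$, while any two components of a point of $\Theta$ differ by at most $\delta$. Its distance from $\Theta$ is therefore at least $(1-\delta)/2\ge\delta$.

Finally, $\|b\|\ge(1-\delta)\sqrt p$ and $\varphi(b)=\delta(1-\delta)$. For $\varepsilon\ge\delta/(L\sqrt p)$, we obtain

$$
G_\varepsilon(\lambda,b)\le(1-\delta)\Big(\frac\delta\varepsilon-L\sqrt p\Big)\le0=G_\varepsilon(\lambda,0).
$$

Thus $(\lambda,0)$ is the unique minimizer of (1) but cannot be the unique minimizer of (2), and (4) fails.
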